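\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Close to the $1/f$ Boundary Can Stationarity Be Detected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ould Haye and Philippe test $d\ge1/2$ against $d<1/2$ for linear processes whose
increments have, at $d=1/2$, coefficients $cj^{-3/2}(1+O(1/j))$. We determine how
far their procedure can be improved by location-invariant tests. Keeping the level
on their null hypothesis, one can detect all Gaussian
FARIMA$(0,1/2-\delta_n,q)$ alternatives with fixed invertible moving-average part
if and only if $n\delta_n^3\to\infty$. When the remainder is bounded by $K/j$ plus
a sufficiently large multiple of $j^{-2}$ under both hypotheses, and the
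innovations have bounded kurtosis, the asymptotic minimax power at distance
$\theta n^{-1/3}$ is exactly $\Phi(z_\alpha+\kappa\sqrt{\theta^3/K})$. The
constant $\kappa$ comes from a minimum problem for logarithmic energy. The
original test needs a distance of order at least $1/\log n$, and this order
becomes optimal if $O(1/j)$ is weakened to $o(1)$.
\end{abstract}

\section{Introduction}

A stationary series whose memory parameter $d$ lies just below $1/2$ is hard to
tell from $1/f$ noise, and it is natural to ask how small the gap can be before
every test fails. Ould Haye and Philippe (2025) consider
\[
H_0:\ \tfrac12\le d<\tfrac32\quad(I(1))
\qquad\text{against}\qquad
H_1:\ -\tfrac12<d<\tfrac12\quad(I(0))
\]
in a model described only through moving-average coefficients. At the boundary
$d=1/2$, the increments
$Y_t=X_t-X_{t-1}=\sum_{j\ge0}b_j\epsilon_{t-j}$ satisfy
\begin{equation}\label{null}
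\sum_{j\ge0}b_j=0,\qquad b_j=c\,j^{-3/2}\bigl(1+O(j^{-1})\bigr),\qquad c\ne0 .
\end{equation}
They compare the periodogram $I_n$ of $X_1,\dots,X_n$ with the periodograms
$I_{n,h}$ of $m$ epochs of length $\ell=n/m$, by means of
\[
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s
\frac{I_n(2\pi j/n)}{m^{-1}\sum_{h=1}^mI_{n,h}(2\pi j/\ell)} ,
\]
where $s$ is fixed and $m,\ell\to\infty$. Their \emph{epoch test} rejects when
$Q_{n,m}(s,1/2)$ falls below the $\alpha$-quantile $q_\alpha$ of its weighted
$\chi^2$ limit $Q(s,1/2)$. It is consistent against each fixed $d<1/2$, as is the
later test of Ould Haye and Philippe (2026).

\medskip
We study alternatives $d=1/2-\delta_n$ with $\delta_n\to0$, and tests that are
invariant under a change of location. Theorem~\ref{T1} gives the exact minimax
power, at the scale $n^{-1/3}$, when the size of the remainder in \eqref{null} is
bounded. Theorem~\ref{T2} assumes no such bound and asks only for pointwise
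asymptotic level. Consistent detection of the Gaussian FARIMA alternatives is then
possible exactly when $n\delta_n^3\to\infty$. Theorem~\ref{T3} shows that the
epoch test works at the scale $1/\log m$, and that no test improves on $1/\log n$
once $O(j^{-1})$ is replaced by $o(1)$. The gain from a logarithmic to a
polynomial scale is therefore due to the remainder term in \eqref{null}.

\medskip
The closest earlier bounds concern the factor $f^*$ in a spectral density
$|\lambda|^{-2d}f^*(\lambda)$. For parametric $f^*$, the tests of Robinson (1994)
reach the scale $n^{-1/2}$. If $f^*(\lambda)=f^*(0)+O(|\lambda|^\beta)$, the
minimax rate for estimating $d$ is $n^{-\beta/(2\beta+1)}$ (Giraitis, Robinson and
Samarov, 1997). Soulier (2009) treats slowly varying factors, and Iouditsky,
Moulines and Soulier (2001) treat globally smooth and analytic ones. These results
do not determine the rate under \eqref{null}. That condition gives only
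$\beta=1/2$, for which the spectral rate is $n^{-1/4}$. We do better because the
term of order $|\lambda|^{1/2}$ is one-dimensional and can be eliminated. What is
left is a constraint on each coefficient of a causal filter, which couples all
frequencies and leads to a problem of potential theory.

\medskip
The passage from a convex extremal problem to a sharp statistical bound follows
Donoho and Low (1992) and Donoho (1994). See Armstrong and Koles\'ar (2018) for
one-sided inference in regression, and Drees (2001) for the tail index. Our test
is a pooled log-periodogram regression (Robinson, 1995), with a bias term removed
in the manner of Andrews and Guggenberger (2003). The pointwise lower bounds use
the classical gliding hump argument. M\"uller (2008) proves a related
impossibility result for $I(0)$ and $I(1)$ classes defined by functional limit
theorems.

Section~\ref{main} states the theorems and reduces the lower bounds to four
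lemmas. Section~\ref{test} constructs the tests that attain them and makes the
comparison with the epoch test. The lemmas are proved in Section~\ref{proofs}.

\section{Main Results}\label{main}

We observe $X_0,\dots,X_n$. A \emph{test} is a sequence of measurable functions
$\varphi_n(Y_1,\dots,Y_n)\in[0,1]$, giving the probability of rejecting $H_0$. This
is the location invariance mentioned above, and both tests of Ould Haye and
Philippe have it. We fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(\alpha)$,
where $\Phi$ is the standard normal distribution function. Innovations are always
i.i.d., with mean zero, variance one and finite fourth moment.

In the \emph{original model}, a linear process is $I(0)$ with parameter $d$ if its
coefficients are absolutely summable with nonzero sum ($d=0$), are equivalent to
$cj^{d-1}$ ($0<d<1/2$), or sum to zero and equal $cj^{d-1}(1+O(j^{-1}))$
($-1/2\le d<0$). A process is $I(1)$ with parameter $d$ if its increments are
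$I(0)$ with parameter $d-1$. The sign of $c$ can be absorbed in the innovations.

For $K>0$, $M\ge3$ and $1/M\le d\le1-1/M$, let $\mathcal C(d;K,M)$ consist of the
processes with $\E\epsilon_1^4\le M$ whose increments satisfy, for some $c\ne0$,
\begin{equation}\label{class}
\sum_{j\ge0}b_j=0,\qquad b_j=c\,j^{d-2}\Bigl(1+\frac{r_j}{j}\Bigr),\qquad
|r_j|\le K+\frac Mj\quad(j\ge1).
\end{equation}
For $d<1/2$ these are increments of $I(0)$ processes. For $d=1/2$ the union over
$K$ and $M$ is exactly \eqref{null}. Set
\[
\mathcal H_0(K,M)=\bigcup_{d\ge1/2}\mathcal C(d;K,M),\qquad
\mathcal H_1(\delta;K,M)=\bigcup_{d\le1/2-\delta}\mathcal C(d;K,M).
\]

Call a real measurable function $\mu$ on $(0,\infty)$ \emph{admissible} if it
vanishes near zero, $\int\mu=0$, and for some real $\beta,\gamma$ the function
\begin{equation}\label{rho}
\rho(t)=\beta+t(\gamma-\log t)-t^{5/2}\mu(t)
\end{equation}
satisfies $|\rho|\le1$. Define $\kappa\ge0$ by
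\[
\kappa^2=\frac1{8\pi^2}\inf_{\mu\text{ admissible}}\mathcal E(\mu),\qquad
\mathcal E(\mu)=\iint\log\frac1{|t-u|}\,\mu(t)\mu(u)\,dt\,du .
\]
Lemma~\ref{dual} shows that $0<\kappa^2\le1/4-1/\pi^2$, so $\kappa<0.39$. We do not
have a closed form for $\kappa$.

\begin{thm}\label{T1}
Let $K,\theta>0$, $\delta_n=\theta n^{-1/3}$ and
$\Pi=\Phi\bigl(z_\alpha+\kappa\sqrt{\theta^3/K}\bigr)$.

(i) There is $M_0(K)$ such that, for $M\ge M_0(K)$, every test with
\begin{equation}\label{level}
\limsup_n\ \sup_{\mathcal H_0(K,M)}\E\varphi_n\le\alpha
\end{equation}
satisfies $\limsup_n\inf_{\mathcal H_1(\delta_n;K,M)}\E\varphi_n\le\Pi$. This
remains true if both classes are restricted to Gaussian processes.

(ii) There is a test, depending only on $\alpha,K,\theta$, which for every $M$
satisfies \eqref{level} and
$\liminf_n\inf_{\mathcal H_1(\delta_n;K,M)}\E\varphi_n\ge\Pi$. Its probability of
error tends to zero at each process of the original model with $d\ne1/2$.
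\end{thm}

Write $F(\delta,\Theta)$ for the Gaussian process whose increments have generating
function $\sum b_jz^j=(1-z)^{1/2+\delta}\Theta(z)$. A real polynomial $\Theta$ is
\emph{invertible} if it has no zero in the closed unit disc. In that case
$F(\delta,\Theta)$ is a FARIMA$(0,1/2-\delta,q)$ process, and it belongs to
$\mathcal C(1/2-\delta;K,M)$ for all small $\delta$, with $K$ and $M$ depending only
on $\Theta$.

\begin{thm}\label{T2}
Let $0<\delta_n\to0$.

(i) Suppose $\liminf n\delta_n^3<\infty$. If $\limsup\E\varphi_n\le\alpha$ at each
Gaussian process satisfying \eqref{null}, then
\begin{equation}\label{miss}
\inf_{\Theta\ \mathrm{invertible}}\ \liminf_n\
\E_{F(\delta_n,\Theta)}\varphi_n\le\alpha .
\end{equation}

(ii) Suppose $n\delta_n^3\to\infty$. There is a test whose probability of error
tends to zero at each process of the original model, and uniformly on
$\mathcal H_0(K,M)\cup\mathcal H_1(\delta_n;K,M)$ for all $K$ and $M$.
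\end{thm}

The last theorem concerns the weaker boundary condition
\begin{equation}\label{weak}
\sum_{j\ge0}b_j=0,\qquad b_j\sim c\,j^{-3/2},\qquad c\ne0 .
\end{equation}

\begin{thm}\label{T3}
Let $0<\delta_n\to0$.

(i) Suppose $\liminf\delta_n\log n=0$. If $\limsup\E\varphi_n\le\alpha$ at each
Gaussian process satisfying \eqref{weak}, then \eqref{miss} holds.

(ii) The rejection probability of the epoch test tends to $\alpha$ at each process
satisfying \eqref{weak}. If $\delta_n\log m\to\tau\in[0,\infty)$ and $\Theta$ is
invertible, its power at $F(\delta_n,\Theta)$ tends to
$P\bigl(Q(s,1/2)<e^{2\tau}q_\alpha\bigr)$.
\end{thm}

The lower bounds rest on four lemmas. Let $\mathcal W$ be the set of real
$w\in C_c^\infty(0,\infty)$ with
\[
\int w(x)\,dx=\int x^{1/2}w(x)\,dx=0,\qquad\int w(x)\log x\,dx=1 .
\]
Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and put
\[
k(x,t)=\frac{1-\cos xt+\sin xt-xt}{\sqrt{2\pi x}\;t^{5/2}},\qquad
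\mathcal B(w)=\int_0^\infty\Bigl|\int_0^\infty k(x,t)w(x)\,dx\Bigr|\,dt .
\]

\begin{lem}\label{dual}
The number $\Lambda=\inf_{w\in\mathcal W}\mathcal B(w)\|w\|^2$ is finite and
positive, and
\[
\kappa^2=\frac8{27\pi\Lambda}\le\frac14-\frac1{\pi^2}.
\]
The infimum defining $\kappa$ is unchanged if $\mu$ is required to be
\emph{regular}, meaning smooth, with $\sup|\rho|<1$ and $t\rho'(t)$ bounded.
\end{lem}

\begin{lem}\label{gauss}
Let $B_n(\lambda)=\sum_{j\ge1}b_{n,j}(e^{\i j\lambda}-1)$, with real coefficients
$|b_{n,j}|\le Cj^{-3/2}$ and with $|B_n(\lambda)|\ge|\lambda|^{1/2}/C$ on
$[-\pi,\pi]$. Let $P_n^0$ and $P_n^1$ be the laws of $n$ consecutive values of
centred Gaussian processes with spectral densities $|B_n|^2/2\pi$ and
$(1+\Delta_n)|B_n|^2/2\pi$.

(a) Suppose that $|\Delta_n(\lambda)|\le Cn^{-1/3}\log^2(n/|\lambda|)$ for large
$n$, and $\limsup\frac n{2\pi}\int_0^\pi\Delta_n^2\le v^2$ with $v\ge0$. Then
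$\limsup\E_{P_n^0}\varphi_n\le\alpha$ implies
$\limsup\E_{P_n^1}\varphi_n\le\Phi(z_\alpha+v)$. Moreover the total variation
distance satisfies $\limsup d_{TV}(P_n^0,P_n^1)\le v$.

(b) If $n^2\int_0^\pi\Delta_n^2(\lambda)\,\lambda\,d\lambda\to0$, then
$d_{TV}(P_n^0,P_n^1)\to0$.
\end{lem}

\begin{lem}\label{pair}
There is $M_0=M_0(K)$ with the following property. For each regular admissible
$\mu$, each $\theta>0$ and all large $n$, there are Gaussian processes in
$\mathcal C(1/2;K,M_0)$ and $\mathcal C(1/2-\theta n^{-1/3};K,M_0)$ whose
increments satisfy the hypotheses of Lemma~\ref{gauss}(a) with
$v^2=\theta^3\mathcal E(\mu)/(8\pi^2K)$.
\end{lem}

For a power series, $[z^j]$ denotes the $j$th coefficient and $\|\cdot\|_W$ the sum
of the absolute values of the coefficients. Let $\mathcal P$ be the set of real
polynomials with $\Theta'(1)=0$ and $\|\Theta-1\|_W<1/2$. They are all invertible.
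Put
\[
\varrho_j(\Theta)=j^{5/2}\,[z^j]\bigl\{(1-z)^{1/2}(\Theta(z)-\Theta(1))\bigr\},
\qquad j\ge1 .
\]

\begin{lem}\label{hump}
Every $\Theta\in\mathcal P$ has $\varrho_j(\Theta)\to0$. Let $\varepsilon>0$.

(a) If $\liminf n\delta_n^3<\infty$, there is $C_1>0$ such that the following
holds. Given $\eta>0$ and $\Theta\in\mathcal P$ with
$\sup_j|\varrho_j(\Theta)|<C_1$, for infinitely many $n$ there is
$\Theta^*\in\mathcal P$ with $\sup_j|\varrho_j(\Theta^*)|<C_1$ and
\begin{equation}\label{close}
\|\Theta^*-\Theta\|_W<\eta,\qquad
d_{TV}\bigl(F(\delta_n,\Theta),F(0,\Theta^*)\bigr)<\varepsilon .
\end{equation}
The distance is taken between the laws of $(Y_1,\dots,Y_n)$.

(b) If $\liminf\delta_n\log n=0$, then given $\eta>0$ and $\Theta\in\mathcal P$, for
infinitely many $n$ there is $\Theta^*\in\mathcal P$ satisfying \eqref{close} and
$\sup_j|\varrho_j(\Theta^*)-\varrho_j(\Theta)|/j<\eta$.
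\end{lem}

\begin{proof}[Proof of part (i) of Theorems \ref{T1}--\ref{T3}]
For Theorem~\ref{T1}, apply Lemma~\ref{gauss}(a) to the pair of Lemma~\ref{pair}.
Then let $\mathcal E(\mu)\downarrow8\pi^2\kappa^2$, as Lemma~\ref{dual} permits.

For the other two theorems, suppose that the left side of \eqref{miss} exceeds
$\alpha+2\varepsilon$. Starting from $\Theta_0=1$, apply Lemma~\ref{hump}
repeatedly. This gives $\Theta_i\in\mathcal P$ and $n_1<n_2<\cdots$ with
$\E_{F(0,\Theta_i)}\varphi_{n_i}>\alpha+\varepsilon$. For fixed $n$, the
nondegenerate Gaussian law of $(Y_1,\dots,Y_n)$ under $F(0,\Theta)$ is continuous
in total variation with respect to $\|\cdot\|_W$. At step $i$ we can therefore take
$\eta\le2^{-i}$ so small that the strict inequalities at $n_1,\dots,n_{i-1}$
persist.

The $\Theta_i$ converge in $\|\cdot\|_W$ to some $\Theta_\infty$ with
$\Theta_\infty(1)\ge1/2$, and
$\E_{F(0,\Theta_\infty)}\varphi_{n_i}\ge\alpha+\varepsilon$ for all $i$. The
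coefficients of this process sum to zero, and
\[
b_j=\frac{\Theta_\infty(1)}{\Gamma(-1/2)}\,j^{-3/2}\bigl(1+O(j^{-1})\bigr)
+j^{-5/2}\varrho_j(\Theta_\infty).
\]
In case (a), $|\varrho_j(\Theta_\infty)|\le C_1$, so \eqref{null} holds. In case
(b), $\varrho_j(\Theta_\infty)/j$ is a uniform limit of sequences tending to zero,
so \eqref{weak} holds. Either way the level assumption is contradicted.
\end{proof}

\section{Testing Procedure and Power Comparison}\label{test}

\subsection{Construction of the critical region}

Let $v_t$ be proportional to $\min(t,\,n+1-t,\,n^{2/3})$ for $1\le t\le n$ and zero
otherwise, with $\sum v_t^2=1$. Put $J_Y(\lambda)=\sum_tv_tY_te^{\i t\lambda}$. Fix
$w\in\mathcal W$ and $a>0$, and let $L=an^{1/3}$. Divide a compact interval
$S\subset(0,\infty)$ containing the support of $w$ into $\lceil n^{1/6}\rceil$
equal cells $S_i$, and define
\[
T_n=\sum_i\Bigl(\int_{S_i}w\Bigr)
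\log\Bigl(\frac1{|S_i|}\int_{S_i}|J_Y(x/L)|^2\,\frac{dx}x\Bigr),\qquad
\sigma_n^2=\frac{2\pi L}n\|w\|^2 .
\]
We also use $D_n=|X_n-X_0|\big/(n^{-1}\sum_{t=1}^nY_t^2)^{1/2}$. Both statistics
are scale invariant. They are set to zero if all the $Y_t$ vanish.

\begin{lem}\label{stat}
Along any sequence of processes in $\mathcal C(d_n;K,M)$, with
$\delta=1/2-d_n$ of either sign,
\[
T_n=2\delta+e_n+\sigma_nZ_n,\qquad
|e_n|\le\frac{K\mathcal B(w)}L+o\bigl(|\delta|+n^{-1/3}\bigr),
\]
where $e_n$ is nonrandom and $Z_n\overset{\mathcal D}\to\mathcal N(0,1)$.
\end{lem}

\begin{lem}\label{screen}
The probability of $\{D_n<(\log n)^{1/4}\}$ tends to $0$ uniformly on
$\mathcal H_0(K,M)$, and to $1$ at each $I(0)$ process. The probability of
$\{D_n>\log n\}$ tends to $0$ uniformly on $\mathcal H_1(0;K,M)$, and to $1$ at
each $I(1)$ process with $d>1/2$.
\end{lem}

To \emph{screen} a test is to overrule it by rejecting when $D_n<(\log n)^{1/4}$
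and accepting when $D_n>\log n$. By Lemma~\ref{screen}, this increases the errors
on our classes by $o(1)$ at most, and it makes the error vanish asymptotically at
every fixed process with $d\ne1/2$. Screening serves only to cover those fixed
processes. The power near the boundary comes from $T_n$.

\subsection{Asymptotic size and power}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Take $L=3K\mathcal B(w)/\delta_n$ and reject when
\[
T_n>K\mathcal B(w)/L-z_\alpha\sigma_n .
\]
Lemma~\ref{stat} with $\delta\le0$ gives \eqref{level}. With $\delta\ge\delta_n$, it
shows that the smallest power is asymptotically at least $\Phi(z_\alpha+v)$, where
\[
v=\frac{2\delta_n-2K\mathcal B(w)/L}{\sigma_n}
=\Bigl(\frac{8\,\theta^3}{27\pi K\,\mathcal B(w)\|w\|^2}\Bigr)^{1/2}.
\]
Choose $w_i$, $i\ge3$, with $\mathcal B(w_i)\|w_i\|^2\to\Lambda$. By
Lemma~\ref{dual}, the corresponding power bounds tend to $\Pi$. Choose
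$n_i\uparrow\infty$ so that, for $n\ge n_i$ and $M=i$, the $i$th test meets its
size and power bounds to within $1/i$. Use the $i$th test for
$n_i\le n<n_{i+1}$, and screen the result. Since the classes increase with $M$,
this test has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Take any $w\in\mathcal W$ and $L=n^{1/3}$, and reject when $T_n>\delta_n$. By
Lemma~\ref{stat}, $T_n=2\delta(1+o(1))+O_P(n^{-1/3})$ uniformly on each class.
Both errors therefore tend to zero uniformly. Every process of the original model
with $d=1/2$ lies in some $\mathcal H_0(K,M)$, and screening covers the others.
\end{proof}

\subsection{Comparison with the epoch test}

\begin{lem}\label{epoch}
We have $Q_{n,m}(s,d)\overset{\mathcal D}\to Q(s,1/2)$ in two cases: under
\eqref{weak}, with $d=1/2$; and under $F(\delta_n,\Theta)$, with $\Theta$
invertible and $d=1/2-\delta_n\to1/2$.
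\end{lem}

Since $Q_{n,m}(s,1/2)=m^{2d-1}Q_{n,m}(s,d)$ and the limit law is continuous,
Theorem~\ref{T3}(ii) follows. Thus the epoch test has limiting power $\alpha$ at
$F(\delta_n,\Theta)$ whenever $\delta_n\log n\to0$, although the test of
Theorem~\ref{T2} has power tending to one as soon as $n\delta_n^3\to\infty$. On the
larger null \eqref{weak}, the epoch test with $\log m\asymp\log n$ has nontrivial
power at the smallest possible order.

\section{Proofs of Lemmas}\label{proofs}

Complex powers and logarithms are principal, $\mathcal L$ is the Laplace transform,
and $C$ is a constant that may change from line to line. Recall that
$\Gamma(-1/2)=-2\sqrt\pi$.

\medskip
\noindent{\bf Proof of Lemma \ref{dual}}
\begin{proof}
For bounded real $\rho$ and $\Rea p\ge0$, $p\neq0$, put
\[
R_\rho(p)=\frac1{\Gamma(-1/2)\,p^{1/2}}
\int_0^\infty(e^{-pt}-1+pt)\,\rho(t)\,t^{-5/2}dt .
\]
Then $|R_\rho(p)|\le C|p|$, $R_1(p)=-2p/3$, and
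$2\Rea R_\rho(-\i x)=\int k(x,t)\rho(t)\,dt$ for $x>0$. Differentiating
$\int_0^\infty(e^{-pt}-1)t^{a-1}dt=\Gamma(a)p^{-a}$ at $a=-1/2$ gives
\begin{equation}\label{logp}
\int_0^\infty(e^{-pt}-1)\,t^{-3/2}(\gamma-\log t)\,dt
=\Gamma(-1/2)\,p^{1/2}(\log p+\gamma+\gamma_0),
\end{equation}
with $\gamma_0$ an absolute real constant. Clearly $\Lambda<\infty$.

\smallskip\noindent\textbf{Step 1: an admissible function.}
The function $\mu_0(t)=t^{-3/2}(2-\log t)1_{\{t>1\}}$ is admissible, with
$\beta=-1$ and $\gamma=2$. To compute its energy, put $t=e^a$ and $u=e^b$. Since
$\int\mu_0=0$, the kernel can be replaced by $-\log|2\sinh((a-b)/2)|$, whose
Fourier transform away from the origin is $\pi\coth(\pi y)/y$. Also
$\int\mu_0(t)t^{\i y}dt=-2\i y/(1/2-\i y)^2$. Hence
\[
\mathcal E(\mu_0)=2\int_{\mathbb R}\frac{y\coth\pi y}{(y^2+1/4)^2}\,dy=2\pi^2-8 ,
\]
because the residue at $\i/2$ is $-\i\pi/2$ and the residues at $\i,2\i,\dots$ sum
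to $2\i/\pi$. This proves $\kappa^2\le1/4-1/\pi^2$.

\smallskip\noindent\textbf{Step 2: a lower bound on the energy.}
Let $\mu$ be admissible, and set
$H_\mu(p)=\mathcal L\mu(p)/(\Gamma(-1/2)p^{1/2})$. We have $\mu\in L^2$ and
$|\mathcal L\mu(p)|\le C|p|^{1/3}$. So $H_\mu$ lies in the Hardy space $H^2$ of the
right half-plane, and $H_\mu=\mathcal Lh$ for a real $h\in L^2(0,\infty)$. Put
$g_\mu(x)=2\Rea H_\mu(-\i x)$. From
$-\log|t|=\int_0^\infty(\cos xt-\cos x)\,dx/x$ and Plancherel's theorem,
\begin{equation}\label{energy}
\mathcal E(\mu)=\int_0^\infty|\mathcal L\mu(-\i x)|^2\,\frac{dx}x
=4\pi^2\|h\|^2=2\pi\|g_\mu\|^2 .
\end{equation}
Insert \eqref{rho} in $\mathcal L\mu(p)=\int(e^{-pt}-1)\mu(t)\,dt$, noting that
$\rho(t)-\beta=O(t|\log t|)$ at zero. By \eqref{logp}, for some $c_0,c_1$,
\begin{equation}\label{grep}
g_\mu(x)=2\log x-\int k(x,t)\rho(t)\,dt+c_0+c_1x^{1/2}.
\end{equation}
Integrate against $uw(ux)$, which belongs to $\mathcal W$ if $w\in\mathcal W$ and
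$u>0$. This gives
\[
2\le\mathcal B(w)/u+\sqrt u\,\|w\|\,\|g_\mu\|\qquad\text{for all }u>0 .
\]
Thus $\mathcal B(w)>0$, and $u=3\mathcal B(w)/2$ yields
$\mathcal B(w)\|w\|^2\|g_\mu\|^2\ge32/27$. It follows that $\Lambda>0$ and
$\mathcal E(\mu)\ge64\pi/(27\Lambda)$.

\smallskip\noindent\textbf{Step 3: an extremal pair.}
Let $A^2=32/(27\Lambda)$. For every $w\in C_c^\infty(0,\infty)$ orthogonal to $1$
and $x^{1/2}$, homogeneity and the arithmetic--geometric mean inequality give
\[
2\int w(x)\log x\,dx\le2\bigl(\mathcal B(w)\|w\|^2/\Lambda\bigr)^{1/3}
\le A\|w\|+\mathcal B(w).
\]
Apply the Hahn--Banach theorem to the subspace of $L^2\times L^1$ formed by the
pairs $(w,\int k(x,\cdot)w(x)dx)$. We obtain $g$ and $\rho$, with $\|g\|\le A$ and
$|\rho|\le1$, such that $2\log x-g(x)-\int k(x,t)\rho(t)dt$ is orthogonal to all
these $w$. In other words, $g$ is given by the right side of \eqref{grep} for
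some $c_0,c_1$.

Choose a real $h\in L^2(0,\infty)$ with $g(x)=2\int_0^\infty h(t)\cos xt\,dt$. Then
$\|h\|^2\le A^2/2\pi$. The function
\[
U(p)=\log p-R_\rho(p)+c_0/2+c_1(p/2)^{1/2}-\mathcal Lh(p)
\]
is holomorphic for $\Rea p>0$ and real for $p>0$. It has purely imaginary boundary
values, taken in $L^1_{\rm loc}$. By reflection it extends to an entire function
with $|U(p)|\le C(1+|p|+|\Rea p|^{-1/2})$. Averaging over unit discs removes the
last term. So $U$ is affine, and its symmetries force $U(p)=2\beta p/3$ with
$\beta$ real. Therefore
\[
\mathcal Lh(p)=\log p-R_{\rho-\beta}(p)+c_0/2+c_1(p/2)^{1/2}.
\]
The distribution
\[
\mu_h(t)=-2\,\frac d{dt}\int_0^th(u)(t-u)^{-1/2}du
\]
has Laplace transform $\Gamma(-1/2)p^{1/2}\mathcal Lh(p)$. Multiply the formula for
$\mathcal Lh$ by $\Gamma(-1/2)p^{1/2}$, use \eqref{logp}, and differentiate twice in
$p$. Uniqueness of Laplace transforms shows that $\rho$ and $\mu_h$ satisfy
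\eqref{rho} on $(0,\infty)$ for some $\gamma$.

\smallskip\noindent\textbf{Step 4: regularization.}
Relation \eqref{rho} is preserved, with new $\beta$ and $\gamma$, when $h(t)$ and
$\rho(t)$ are replaced by $u^{-1}h(t/u)$ and $u\rho(t/u)$. Average over $u$ with a
smooth probability density compactly supported in $(1-\varepsilon,1)$. The new $h$
and $\rho$ are smooth, and
\[
\|h\|^2\le\frac{A^2}{2\pi(1-\varepsilon)},\quad\sup|\rho|<1,\quad
|t\rho'(t)|\le C,\quad|h(t)|+|th'(t)|\le Ct^{-1/2}.
\]
The last bound follows from the Cauchy--Schwarz inequality.

Let $h_1(t)=h(t)\chi(t/\eta)$, where $\chi$ is smooth, takes values in $[0,1]$,
equals $1$ on $[0,1]$ and vanishes beyond $2$. Put
$m_1=\int h_1=O(\eta^{1/2})$. Writing the integral in $\mu_{h_1}$ as
$t^{1/2}\int_0^1h_1(tu)(1-u)^{-1/2}du$, we find $|\mu_{h_1}(t)|\le C/t$, uniformly
in $\eta$. For $t\ge4\eta$,
\[
t^{5/2}\mu_{h_1}(t)-m_1t=\int h_1(u)\,t\,\bigl\{(1-u/t)^{-3/2}-1\bigr\}\,du .
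\]
Hence $t^{5/2}\mu_{h_1}(t)-m_1t=O(\eta^{3/2})$ uniformly in $t>0$, and its
derivative is $O(t^{-2})$ at infinity.

Replace $h$ by $h-h_1$ and $\gamma$ by $\gamma-m_1$. For small $\eta$ we still have
$\sup|\rho|<1$ and $t\rho'$ bounded, and $\|h\|$ has not increased. Now $\mu_h$ is
smooth, vanishes near zero, and is integrable by \eqref{rho}. Its integral is zero
because $p^{1/2}\mathcal Lh(p)\to0$ as $p\downarrow0$ for any $h\in L^2$. So
$\mu_h$ is admissible and regular, and \eqref{energy} gives
$\mathcal E(\mu_h)\le64\pi/(27\Lambda(1-\varepsilon))$. With Step 2, this proves
the lemma.
\end{proof}

\noindent{\bf Proof of Lemma \ref{gauss}}
\begin{proof}
Let $\Sigma_0,\Sigma_1$ be the two covariance matrices, and let $1+a_i$ be the
eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Let $V$ be the space of polynomials in
$e^{\i\lambda}$ of degree less than $n$, viewed in $L^2(|B_n|^2d\lambda/2\pi)$. The
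$a_i$ are the eigenvalues of the compression to $V$ of multiplication by
$\Delta_n$. Summing over an orthonormal basis gives
\begin{equation}\label{trace}
\sum_ia_i^2\le\frac1{2\pi}\int_{-\pi}^\pi\Delta_n^2\,\mathcal K_n,\qquad
\mathcal K_n(\lambda)=\sup_{0\neq P\in V}
\frac{|P(\lambda)B_n(\lambda)|^2}{\frac1{2\pi}\int|PB_n|^2}.
\end{equation}
For $P\in V$ we have $\sup|P|^2\le\frac n{2\pi}\int|P|^2$. At most a fraction
$1/\pi$ of $\int|P|^2$ thus comes from $|\lambda|<1/n$, and so
$\int|P|^2\le Cn\int|PB_n|^2$. Since $|B_n(\lambda)|^2\le C|\lambda|$, we get
$\mathcal K_n(\lambda)\le Cn^2|\lambda|$. In case (b) this gives $\sum a_i^2\to0$.

For case (a), let $|\lambda|\ge n^{-3/4}$ and $N=\lfloor n^{7/8}\rfloor$, and put
\[
P_\lambda(u)=\Bigl(\sum_{j=1}^Nb_{n,j}(e^{\i ju}-1)\Bigr)
\Bigl(\frac1N\sum_{j=0}^{N-1}e^{\i j(u-\lambda)}\Bigr).
\]
The first factor is $B_n(u)+O(\min(N^{-1/2},|u|^{1/2}))$. The second has modulus
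at most one, equals one at $\lambda$, and is $O((N|\lambda|)^{-1})$ for
$|u|\le|\lambda|/2$. Uniformly in $\lambda$, therefore,
$|P_\lambda|\le(1+o(1))|B_n|$ everywhere and
$|P_\lambda(\lambda)|\sim|B_n(\lambda)|$. The inequality
$\sup|PP_\lambda|^2\le\frac{n+2N}{2\pi}\int|PP_\lambda|^2$ now gives
$\mathcal K_n(\lambda)\le n(1+o(1))$.

The range $|\lambda|<n^{-3/4}$ contributes $O(n^{-1/6}\log^4n)$ to \eqref{trace},
and outside it $\Delta_n\to0$ uniformly. Splitting $\Delta_n$ accordingly, we
obtain $\max|a_i|\to0$ and $\limsup\frac12\sum a_i^2\le v^2$.

Under $P_n^0$, the log-likelihood ratio is
$\frac12\sum_i\{a_i\xi_i^2/(1+a_i)-\log(1+a_i)\}$, with independent standard normal
$\xi_i$. Along a subsequence on which $\frac12\sum a_i^2\to v_0^2$, it converges in
law to $\mathcal N(-v_0^2/2,v_0^2)$. The Neyman--Pearson lemma and Le Cam's third
lemma give the power bound $\Phi(z_\alpha+v_0)$, and
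$d_{TV}\to2\Phi(v_0/2)-1\le v_0$. We have $v_0\le v$ in case (a) and $v_0=0$ in
case (b).
\end{proof}

\noindent{\bf Proof of Lemma \ref{pair}}
\begin{proof}
Put $\delta=\theta n^{-1/3}$, $L=2K/\delta$, $t_j=j/L$ and
$y_j=\delta(\gamma-\log t_j)$. Let $\mu$ vanish on $(0,t_0]$. Regularity implies
that $\mu$ has bounded variation and that $\rho$ is uniformly continuous on
$[0,\infty)$, with $\rho(0)=\beta\in(-1,1)$. Write $\tilde\rho=\rho-\beta$ and
$K_0=K+3/2$.

\smallskip\noindent\textbf{Step 1: two auxiliary filters.}
Let $J=3+6K$, and define
\[
\tilde b_j^0=\begin{cases}
j^{-3/2},&1\le j<J,\\
j^{-3/2}\{1+(-K_0+K\tilde\rho(t_j))/j\},&j\ge J,
\end{cases}
\]
\[
b_j^*=e^{y_j}j^{-3/2}\{1+(-K_0-K\tilde\rho(t_j))/j\}.
\]
Let $\tilde b_j^1=\tilde b_j^0$ if $t_j\le t_0$, and $\tilde b_j^1=b_j^*$ otherwise.
Choose $\tilde b_0^0$ and $\tilde b_0^1$ so that each filter sums to zero. By
\eqref{rho}, for $j\ge J$,
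\[
b_j^*-\tilde b_j^0=\delta L^{-3/2}\mu(t_j)+e_j,
\]
\[
e_j=j^{-3/2}(e^{y_j}-1-y_j)-j^{-5/2}(e^{y_j}-1)(K_0+K\tilde\rho(t_j)).
\]
The $y_j$ are bounded above, so
\begin{equation}\label{err}
\max_{t_j\le t_0}j^{5/2}|e_j|\to0,\qquad
|e_j|\le C\delta^2j^{-3/2}(1+\log^2t_j)\quad(t_j>t_0).
\end{equation}

\smallskip\noindent\textbf{Step 2: their spectra.}
Let $\tilde B^i(\lambda)=\sum_{j\ge1}\tilde b_j^i(e^{\i j\lambda}-1)$. We have
$|\tilde b_j^i|\le Cj^{-3/2}$ and $\tilde b_j^0\ge j^{-3/2}/2$. Hence
$|\tilde B^0|\ge-\Rea\tilde B^0\ge|\lambda|^{1/2}/C$, and
$\psi=\tilde B^1/\tilde B^0-1$ is uniformly bounded. For fixed $x>0$, Riemann sums
give
\[
L^{1/2}\tilde B^0(x/L)\to\Gamma(-1/2)(-\i x)^{1/2},\qquad
\hat\mu_L(x):=\frac1L\sum_j\mu(t_j)(e^{\i xt_j}-1)\to\mathcal L\mu(-\i x).
\]
For $x\le1$, the decay of $\mu$ gives $|\hat\mu_L(x)|\le Cx^{1/2}(1+\log^2x)$. For
$1\le x\le\pi L$, summation by parts and $L^{-1}\sum\mu(t_j)=O(L^{-1})$ give
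$|\hat\mu_L(x)|\le C/x$. By \eqref{err}, the $e_j$ contribute at most
$C\delta^2\min(1+\log^2x,\,x^{-1/2})$ to $|\psi(x/L)|$. Since $\delta\le C/x$,
\[
\delta^{-1}\psi(x/L)\to H_\mu(-\i x),\qquad
\delta^{-1}|\psi(x/L)|\le C\min(1+\log^2x,\,x^{-3/2}).
\]
Thus $\Delta_n=2\Rea\psi+|\psi|^2$ satisfies the pointwise bound of
Lemma~\ref{gauss}(a). By dominated convergence and \eqref{energy},
\[
\frac n{2\pi}\int_0^\pi\Delta_n^2\to\frac{\theta^3}{2K}\,\frac{\|g_\mu\|^2}{2\pi}
=\frac{\theta^3\mathcal E(\mu)}{8\pi^2K}.
\]

\smallskip\noindent\textbf{Step 3: correction of the phase.}
The auxiliary filters need not obey the bound in \eqref{class}. We shift their
remainders without changing their spectra. Put $d_0=1/2$ and $d_1=1/2-\delta$. As
$e^{y_j}$ is a constant times $j^{-\delta}$, we can write
$\tilde b_j^i=c_ij^{d_i-2}(1+\tilde r_j^i/j)$. For large $n$ the $\tilde r_j^i$ are
bounded in terms of $K$. By \eqref{err}, uniformly in $j\ge J$,
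\[
\tilde r_j^i=-K_0+(-1)^iK\tilde\rho(t_j)+o(1).
\]
Let $\tau_i=1+\frac23K(1+(-1)^i\beta)\in[1,1+4K/3]$ and
$a_i=(\tau_i-1)/(\tau_i+1)$. Define $b^i$ by convolving $\tilde b^i$ with the
all-pass filter
\[
\frac{z-a_i}{1-a_iz}=\sum_{l\ge0}\vartheta_lz^l .
\]
This filter has modulus one on the unit circle, $\sum\vartheta_l=1$ and
$\sum l\vartheta_l=\tau_i$. Its coefficients decay geometrically, with constants
depending only on $K$. For $l\le j/2$,
\[
\frac{\tilde b_{j-l}^i}{c_ij^{d_i-2}}
=1+\frac{(2-d_i)l+\tilde r_{j-l}^i}j+O_K\Bigl(\frac{1+l^2}{j^2}\Bigr),
\]
and the terms with $l>j/2$ contribute an amount exponentially small in $j$. By the
uniform continuity of $\rho$, the remainder of $b^i$ is
\begin{align*}
r_j^i&=\tfrac32\tau_i-K_0+(-1)^iK\tilde\rho(t_j)+o(1)+O_K(1/j)\\
&=(-1)^iK\rho(t_j)+o(1)+O_K(1/j),
\end{align*}
where $o(1)$ is uniform in $j$. Since $\sup|\rho|<1$, we obtain
$|r_j^i|\le K+M_0(K)/j$ for large $n$. The new filters still sum to zero and have
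the spectra of Step 2.
\end{proof}

\noindent{\bf Proof of Lemma \ref{hump}}
\begin{proof}
If $\Theta=\Theta(1)+(1-z)^2V(z)$, the bound $[z^j](1-z)^{5/2}=O(j^{-7/2})$ gives
\begin{equation}\label{trunc}
|\varrho_j(\Theta)|\le Cj^{-1}\sum_{l\ge0}(1+l)^{7/2}\,|[z^l]V| .
\end{equation}
This proves the first assertion.

In case (a), work along a subsequence with $\delta=\delta_n\le\theta n^{-1/3}$, and
take $L=An^{1/3}$ with $A$ to be chosen. In case (b), work along a subsequence with
$\delta\log n\to0$, and take $L=n$. In both cases $\delta\log L\to0$. With
$p=L(1-z)$, put
\[
\Psi(z)=(1+p)^{2\delta}(1+2p)^{-\delta},\qquad
\Theta^{(n)}=(L/2)^{-\delta}\,\Theta\Psi .
\]
Then $\Psi(1)=1$, $\Psi'(1)=0$ and $\|\log\Psi\|_W\le C\delta\log L$. In particular
$\|\Theta^{(n)}-\Theta\|_W\to0$.

\smallskip\noindent\textbf{Step 1: coefficients.}
Let $G=(1-z)^{1/2}(\Psi-1)$. In the sector $|\arg p|\le3\pi/4$, for large $n$,
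\[
|\Psi-1|\le C\delta\min\bigl\{|p|^2,\ |p|^{1/4},\ (1+|1-z|)^{1/4}\log L\bigr\}.
\]
For $j\ge1$, move the contour in Cauchy's formula to the rays
$z=1+ye^{\pm\i\pi/4}$, $y>0$, on which $|z|\ge1+y/\sqrt2$. Integration in $y$ gives
\[
|[z^j]G|\le C\delta\min\bigl\{L^2(1+j)^{-7/2},\ L^{1/4}(1+j)^{-7/4},\
(1+j)^{-3/2}\log L\bigr\},
\]
with $C$ absolute. For $j\le2$ the first bound follows from the second, and $j=0$
is checked directly. Moreover,
\[
\varrho_j(\Theta^{(n)})=(L/2)^{-\delta}
\bigl\{\varrho_j(\Theta)+j^{5/2}[z^j](\Theta G)\bigr\}.
\]
In both cases, the third bound gives
$\sup_j|\varrho_j(\Theta^{(n)})-\varrho_j(\Theta)|/j\to0$.

In case (a), the term $j^{5/2}[z^j](\Theta G)$ tends to zero for fixed $j$. For
$j\ge2\deg\Theta$, the first two bounds and $\|\Theta\|_W\le3/2$ show that its
modulus is at most $C_2A\theta$, with $C_2$ absolute. Take $C_1=C_2A\theta+1$.
Since $\sup_j|\varrho_j(\Theta)|<C_1$ and $\varrho_j(\Theta)\to0$, we get
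$\sup_j|\varrho_j(\Theta^{(n)})|<C_1$ for large $n$.

\smallskip\noindent\textbf{Step 2: distance between the laws.}
By Step 1, the filter of $F(0,\Theta^{(n)})$ satisfies the conditions on $B_n$ in
Lemma~\ref{gauss}. The spectral density of $F(\delta,\Theta)$, divided by that of
$F(0,\Theta^{(n)})$, is
\[
1+\Delta_n=\Bigl|\frac{p\,(p+1/2)}{(p+1)^2}\Bigr|^{2\delta},\qquad
p=L(1-e^{\i\lambda}).
\]
As $\Rea p\ge0$, we have $|\Delta_n|\le4\delta\log(1+\pi/(2L|\lambda|))$. In case
(a), $n\int\Delta_n^2\le C\theta^2/A$. Lemma~\ref{gauss}(a) makes the distance
eventually smaller than $\varepsilon$ if $A$ is large, depending only on $\theta$
and $\varepsilon$. In case (b),
$n^2\int_0^\pi\Delta_n^2\lambda\,d\lambda\le C\delta^2\log n\to0$, and
Lemma~\ref{gauss}(b) applies.

Finally fix a large $n$. We have $\Theta^{(n)}=\Theta^{(n)}(1)+(1-z)^2V$ with $V$
analytic in a neighbourhood of the closed unit disc. Replace $V$ by a Taylor
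polynomial of high degree. By \eqref{trunc} and continuity, all the strict
inequalities persist, and we obtain $\Theta^*\in\mathcal P$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{stat}}
\begin{proof}
We may take $c=1$ and, passing to subsequences, assume that $d=d_n$ converges.
Constants may depend on $K$, $M$, $w$, $S$ and $a$.

\smallskip\noindent\textbf{Step 1: the log-spectrum.}
Let $B(\lambda)=\sum_{j\ge1}b_j(e^{\i j\lambda}-1)$. For $0<\lambda\le\pi$, the
classical expansion of the polylogarithm reads
\[
\sum_{j\ge1}j^{d-2}(e^{\i j\lambda}-1)=\Gamma(d-1)(-\i\lambda)^{1-d}
+\sum_{l\ge1}\zeta(2-d-l)\frac{(\i\lambda)^l}{l!}.
\]
Since $\sum|r_j|j^{d-2}$ is bounded, $B(\lambda)-\Gamma(d-1)(-\i\lambda)^{1-d}$ has
a bounded derivative. Also, with $\eta$ real and bounded,
\[
B(\lambda)=\Gamma(d-1)(-\i\lambda)^{1-d}
\bigl\{1+\eta(-\i\lambda)^d+R(\lambda)+O(\lambda^{1+d})\bigr\},
\]
\[
R(\lambda)=\frac{\sum_jr_jj^{d-3}(e^{\i j\lambda}-1-\i j\lambda)}
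{\Gamma(d-1)(-\i\lambda)^{1-d}}=O(\lambda).
\]
On $S$, the function $G(x)=\log(|B(x/L)|^2/x)$ therefore satisfies
$G'=O(|\delta|+L^{-d})$ and
\begin{align*}
G(x)={}&\text{const}+2\delta\log x+2\eta\cos(\pi d/2)(x/L)^d
-\eta^2\cos(\pi d)(x/L)^{2d}\\
&+2\Rea R(x/L)+O(L^{-3d}+L^{-1-d}).
\end{align*}
If $\lim d\ne1/2$, then $\int wG=2\delta+o(|\delta|)$.

Suppose $d\to1/2$. Both $\int x^dw$ and $\cos\pi d$ are $O(|\delta|)$, so the two
terms containing $\eta$ contribute $o(|\delta|)$ to $\int wG$. The final error term
is $o(1/L)$. The term in $R$ contributes $L^{-2}\sum_jr_jk_d(j/L)$, where
\[
k_d(t)=2t^{d-3}\int w(x)\,
\Rea\frac{e^{\i xt}-1-\i xt}{\Gamma(d-1)(-\i x)^{1-d}}\,dx .
\]
This function is continuous in $(d,t)$ and bounded by $C\min(t^{d-1},t^{d-2})$,
and $k_{1/2}(t)=\int k(x,t)w(x)dx$. By dominated convergence,
$L^{-1}\sum_j(K+M/j)|k_d(j/L)|\to K\mathcal B(w)$. In all cases,
\begin{equation}\label{bias}
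\Bigl|\int wG-2\delta\Bigr|\le K\mathcal B(w)/L+o(|\delta|+n^{-1/3}).
\end{equation}
Write $\langle\cdot\rangle_i$ for the average over $S_i$, and $w_i=\int_{S_i}w$. The
cells have length $O(n^{-1/6})$ and $w$ is Lipschitz. Hence
\begin{equation}\label{cells}
\sum_iw_i\log\langle e^G\rangle_i-\int wG=O\bigl(n^{-1/3}\sup|G'|\bigr)
=o(|\delta|+n^{-1/3}).
\end{equation}
We define $e_n=\sum_iw_i\log\langle e^G\rangle_i-2\delta$. It has the required
bound by \eqref{bias} and \eqref{cells}.

\smallskip\noindent\textbf{Step 2: passage to the innovations.}
We have $|B(\lambda+u)-B(\lambda)|\le C|u|\lambda^{-d}$ for $L\lambda\in S$ and
$|u|\le\pi$. This follows from the bound on $B'$ if $|u|\le\lambda/2$, and from
$|B(u)|\le C|u|^{1-d}$ otherwise. Define $J_\epsilon$ like $J_Y$, and let
$\hat v(u)=\sum v_te^{\i tu}$. Then
\[
\E\Bigl|\frac{J_Y(\lambda)}{B(\lambda)}-J_\epsilon(\lambda)\Bigr|^2
=\int_{-\pi}^\pi\Bigl|\frac{B(\lambda+u)}{B(\lambda)}-1\Bigr|^2|\hat v(u)|^2
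\frac{du}{2\pi}\le CL^2\sum_t(v_t-v_{t-1})^2 .
\]
The last sum is $O(n^{-5/3})$, so the bound is $O(n^{-1})$. By the
Cauchy--Schwarz inequality,
\[
\frac{\langle|J_Y(x/L)|^2/x\rangle_i}{\langle e^G\rangle_i}=1+\xi_i+\xi_i',\qquad
\xi_i=\frac{\langle e^G(|J_\epsilon(x/L)|^2-1)\rangle_i}{\langle e^G\rangle_i},
\qquad\E|\xi_i'|\le Cn^{-1/2}.
\]

\smallskip\noindent\textbf{Step 3: the central limit theorem.}
For bounded $f$ supported in $S$, put $f_l=\int f(x)\cos(lx/L)\,dx$ and
\[
N(f)=\int f(x)\bigl(|J_\epsilon(x/L)|^2-1\bigr)dx
=f_0\sum_tv_t^2(\epsilon_t^2-1)+\sum_{t\ne u}v_tv_uf_{t-u}\epsilon_t\epsilon_u .
\]
Parseval's identity gives $\sum_{l\in\mathbb Z}f_l^2=\pi L\|f\|^2$. Hence
$\E N(f)^2\le C(L/n)\|f\|^2$, and in particular $\E\xi_i^2\le Cn^{-1/2}$. There are
$O(n^{1/6})$ cells, so $\max_i(|\xi_i|+|\xi_i'|)\to0$ in probability. Expanding the
logarithms, we find
\[
T_n-2\delta-e_n=\sum_iw_i\xi_i+O_P(n^{-1/2})=N(w)+o_P(\sigma_n).
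\]
The last step holds because $\sum_iw_i\xi_i=N(f)$ for a function $f$ that converges
uniformly to $w$.

The quadratic form $N(w)$ has zero diagonal, since $\int w=0$, and its matrix has
operator norm $O(L/n)=o(\sigma_n)$. Its variance is equivalent to $\sigma_n^2$.
Indeed, $n\sum_tv_t^2v_{t+l}^2$ is bounded and tends to one uniformly for
$|l|\le\sqrt n$, while $f_l=O(L/|l|)$ when $f=w$. We now use de Jong (1987): a
quadratic form with zero diagonal, in independent standardized variables with
bounded fourth moments, is asymptotically normal if its operator norm is
negligible compared with its standard deviation. This gives
$N(w)/\sigma_n\overset{\mathcal D}\to\mathcal N(0,1)$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{screen}}
\begin{proof}
On $\mathcal C(d;K,M)$ take $c=1$. Then $\sum|b_j|$ is bounded and $\sum b_j^2$ is
bounded away from zero, and $n^{-1}\sum Y_t^2=\sum b_j^2+O_P(n^{-1/2})$ uniformly.
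We have
\[
\Var(X_n-X_0)=\frac1{2\pi}\int_{-\pi}^\pi
\frac{\sin^2(n\lambda/2)}{\sin^2(\lambda/2)}\,|B(\lambda)|^2d\lambda ,
\]
with $|B(\lambda)|^2\asymp|\lambda|^{2-2d}$ uniformly near zero. For $d\le1/2$ the
variance is at most $C\log n$, and Chebyshev's inequality applies. For $d\ge1/2$ it
is at least $C^{-1}\log n$, while the coefficients of $X_n-X_0$ in the innovations
are bounded. Lyapunov's theorem then gives uniform asymptotic normality. This
proves the two uniform statements.

For a fixed process, $n^{-1}\sum Y_t^2\to\E Y_1^2>0$ by ergodicity. If the process
is $I(0)$, then $X_n-X_0=O_P(1)$. If $d>1/2$, then
$\Var(X_n-X_0)\asymp n^{2d-1}$ (Giraitis, Koul and Surgailis, 2012, Chapter 3).
Standardized partial sums of a linear process with i.i.d.\ square-integrable
innovations are asymptotically normal when their variance diverges (Ibragimov and
Linnik, 1971, Theorem 18.6.5). Hence $D_n/\log n\to\infty$ in probability.
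\end{proof}

\noindent{\bf Proof of Lemma \ref{epoch}}
\begin{proof}
In both cases $|B(\lambda)|^2=|1-e^{\i\lambda}|^{2-2d}f^*(\lambda)$, where $f^*$ is
fixed, bounded, and continuous and positive at zero. Under \eqref{weak}, this
follows by viewing $\lambda^{-1/2}\sum b_j(e^{\i j\lambda}-1)$ as a Riemann sum. For
$N\in\{\ell,n\}$ and $1\le|j|\le s$, put
\[
Z_{N,j}^h=N^{-1/2-d}\sum_{t=(h-1)N+1}^{hN}X_te^{2\pi\i jt/N},\qquad
e_{N,j}(x)=\frac1N\sum_{t=1}^Ne^{\i t(x+2\pi j)/N}.
\]
The weights sum to zero, so $Z_{N,j}^h$ depends only on the increments, and
\[
\E Z_{N,j}^h\overline{Z_{N,j'}^{h'}}=\frac1{2\pi}\int_{-\pi N}^{\pi N}
e^{\i(h-h')x}\,
\frac{e_{N,j}(x)\overline{e_{N,j'}(x)}\,f^*(x/N)}{|2N\sin(x/2N)|^{2d}}\,dx .
\]
We have $|e_{N,j}(x)|\le C\min(|x|,1/|x|)$ on the range of integration, and
$d\to1/2$. The fraction thus converges in $L^1(\mathbb R)$, to a limit that depends
on the process only through the factor $f^*(0)$. So the covariances converge
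uniformly in $h-h'$. By the Riemann--Lebesgue lemma, their limits vanish as
$|h-h'|\to\infty$.

The variance of a quadratic form in the innovations is at most a constant times
its value for Gaussian innovations. By the Gaussian fourth moment formula,
$\Var(m^{-1}\sum_h|Z_{\ell,j}^h|^2)\to0$.

The vector $(Z_{n,j}^1)_j$ converges to a Gaussian vector $(Z_j)_j$. This is
immediate for $F(\delta_n,\Theta)$. Under \eqref{weak} we have
$b_0+\dots+b_l=O(l^{-1/2})$, so each innovation enters with a coefficient
$O(n^{-1/2})$, and Lyapunov's theorem applies. Therefore
\[
Q_{n,m}(s,d)=\sum_{j=1}^s\frac{|Z_{n,j}^1|^2}{m^{-1}\sum_h|Z_{\ell,j}^h|^2}
\overset{\mathcal D}\longrightarrow\sum_{j=1}^s\frac{|Z_j|^2}{\E|Z_j|^2}.
\]
The limit is the same for all the processes considered. These include the ones
satisfying \eqref{null}, so it is $Q(s,1/2)$.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

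Andrews, D. W. K. and Guggenberger, P. (2003). A bias-reduced log-periodogram
regression estimator for the long-memory parameter. \emph{Econometrica},
71:675--712.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of
regression models. \emph{Econometrica}, 86:655--683.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields}, 75:261--277.

Donoho, D. L. (1994). Statistical estimation and optimal recovery.
\emph{Ann. Statist.}, 22:238--270.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal
pointwise rates of convergence. \emph{Ann. Statist.}, 20:944--970.

Drees, H. (2001). Minimax risk bounds in extreme value theory.
\emph{Ann. Statist.}, 29:266--294.

Giraitis, L., Koul, H. L. and Surgailis, D. (2012). \emph{Large Sample Inference
for Long Memory Processes}. Imperial College Press, London.

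Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric
estimation of the memory parameter of the Gaussian time series with long-range
dependence. \emph{J. Time Ser. Anal.}, 18:49--60.

Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary
Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the
fractional differencing coefficient. \emph{Bernoulli}, 7:699--731.

M\"uller, U. K. (2008). The impossibility of consistent discrimination between
I(0) and I(1) processes. \emph{Econometric Theory}, 24:616--630.

Ould Haye, M. and Philippe, A. (2025). A frequency-domain nonstationarity test for
dependent data. arXiv:2510.24319.

Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via
$1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing.
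arXiv:2605.28339.

Robinson, P. M. (1994). Efficient tests of nonstationary hypotheses.
\emph{J. Amer. Statist. Assoc.}, 89:1420--1437.

Robinson, P. M. (1995). Log-periodogram regression of time series with long range
dependence. \emph{Ann. Statist.}, 23:1048--1072.

Soulier, P. (2009). Best attainable rates of convergence for the estimation of the
memory parameter. arXiv:0906.0180.

\endgroup
\end{document}
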